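# Maximizing Data–PAG Compatibility: Faster than Enumeration at Every Fixed Order, but Not Uniformly So under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** When conditional independence tests conflict, Partial Ancestral Graphs (PAGs) can be ranked by how well the tests support them. The dcFCI algorithm of Ribeiro and Heider does this greedily, using a Fréchet upper bound: the posterior probability of the least supported hypothesis. We study the cost of maximizing this bound exactly, for $p$ variables and all tests with at most $r$ conditioning variables. For every fixed $r$, time $O((2-\varepsilon_r)^{\binom p2})$ suffices for some $\varepsilon_r>0$, although there are at least $2^{\binom p2}$ candidates. Under the Strong Exponential Time Hypothesis (SETH), the saving $\varepsilon_r$ must tend to zero as $r$ grows. Under the Exponential Time Hypothesis (ETH), time $2^{\Omega(p^2)}$ is needed already at $r=1$, even without latent confounders and with a known causal order. For fixed $r\ge2$, the lower bounds also hold when the posteriors come from $G$-tests on a binary dataset of polynomial size, under mild conditions on how p-values are converted to posteriors.

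## I. Introduction

Under latent confounding, conditional independencies determine a causal model only up to a Markov equivalence class, represented by a PAG [2], [3]. With correct test results, the Fast Causal Inference (FCI) algorithm recovers this PAG. With finite samples, some tests are inconclusive and others contradict one another, so discovery becomes an optimization problem.

Ribeiro and Heider [1] assign a posterior probability to each (in)dependence and rank PAGs by the smallest posterior among their hypotheses. Their algorithm, dcFCI, raises the conditioning order one step at a time and keeps a few leading candidates. Its worst-case time bound at order $r$ is $2^{O(p^{r+2})}$, and its pruning may discard the best PAG.

This leaves open how good an exact search can be. For directed acyclic graphs (DAGs) with a decomposable score, dynamic programming reduces a search over $2^{\Theta(p^2)}$ graphs to $2^{O(p)}$ steps [4]. Exact methods for test-based objectives rely instead on general-purpose solvers and handle few variables [5], [6]. Appendix A reviews this literature.

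Let $c_r$ be the infimum of the numbers $c$ such that the best PAG at order $r$ can be found in time $O(c^{\binom p2})$. Our contributions are as follows:

1. Under SETH, $\liminf_{r\to\infty}c_r\ge2$ (Theorem 1). The reduction stores a Boolean variable in almost every pair of vertices.
2. Under ETH, $c_r>1$ for every $r\ge1$, even if the search is restricted to DAGs with a given order (Theorem 2). Order zero takes polynomial time.
3. For fixed $r\ge2$, both bounds hold for posteriors computed from binary datasets by $G$-tests and a regular calibration (Theorem 3).
4. Unconditionally, $c_r<2$ for every $r$ (Theorem 4).

Thus, under SETH, the optimal base is below 2 at every fixed order and converges to exactly 2.

## II. Illustrative Example

In a graph with only bidirected edges, $X$ and $Y$ are connected given $\mathbf Z$ exactly when a path joins them inside $\mathbf Z\cup\{X,Y\}$. Suppose that marginal tests establish $B\leftrightarrow C$ and exclude the edges $AC$, $AD$ and $BD$. Suppose that they leave $x=[A\leftrightarrow B]$ and $y=[C\leftrightarrow D]$ undecided. A confident finding that $A\perp D\mid\{B,C\}$ is then the clause $\neg x\vee\neg y$.

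This clause uses two undecided pairs and four decided ones. If $AD$ were also undecided, the same test would forbid that edge, whether we wanted this or not. To reach base 2, almost every pair must be undecided, and yet the variables of each clause must be surrounded by decided pairs. Lemma 4 reconciles these requirements.

## III. Background

### A. Notation and Terminology

An acyclic directed mixed graph (ADMG) on $\mathbf V$, with $|\mathbf V|=p$, has directed and bidirected edges and no directed cycle. Each vertex counts as its own ancestor and descendant. An interior occurrence of a vertex on a walk is a *collider* if both incident edges have arrowheads there.

A walk between $X,Y\notin\mathbf Z$ is *connecting given* $\mathbf Z$ if its colliders lie in $\mathbf Z$ and its non-colliders do not. If there is none, we write $X\perp Y\mid\mathbf Z$. This is the standard walk form of m-separation. Every vertex on a connecting walk is an ancestor of a vertex in $\mathbf Z\cup\{X,Y\}$.

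An ADMG is *ancestral* if no bidirected edge joins a vertex to one of its ancestors. It is a *maximal ancestral graph* (MAG) if, in addition, every non-adjacent pair has a separator. Every ADMG can be converted in polynomial time into a MAG with the same separations [2]. One can pass from a MAG to its PAG, and from a PAG to one of its MAGs, in polynomial time [3].

An *$r$-MAG* is a MAG in which every non-adjacent pair has a separator of size at most $r$. Its PAG is an *$r$-PAG*. Distinct bidirected graphs give distinct $r$-PAGs, so there are at least $2^{\binom p2}$ of them.

### B. The Compatibility Problem

A *relation* $t=(X,Y\mid\mathbf Z)$ has order $|\mathbf Z|$. A *table* of order $r$ gives a posterior probability of independence $q(t)\in[0,1]$, with polynomially many bits, to every relation of order at most $r$. For an ADMG $G$, define

$$
U(G)=\min_t\begin{cases}q(t)&\text{if $t$ is separated in $G$,}\\ 1-q(t)&\text{otherwise.}\end{cases}
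$$

**Definition 1.** The problem $\mathrm{Compat}_r$ is to find, given a table of order $r$, an $r$-PAG that maximizes $U$.

For $r=p-2$, $U$ is the Fréchet upper bound of the straightforward score [1, Definition 2]. For general $r$, it is the upper bound of the comparison score [1, Theorem 2] when all $r$-PAGs are candidates and tests have order at most $r$. Indeed, the complete PAG makes every relation relevant, and it shares no hypothesis with the empty PAG.

The next lemma follows Spirtes [7] and Kocaoglu [8]. It shows that ADMGs, PAGs and $r$-PAGs all have the same optimum. All proofs are in Appendix B.

**Lemma 1.** Every ADMG can be converted, in time $p^{O(r+1)}$, into an $r$-MAG with the same separations of order at most $r$.

Two cases are easy. At $r=0$, the bidirected graph joining the pairs with $q<1/2$ is optimal. At any order, if the optimum exceeds $1/2$, the optimal separations are exactly those with $q>1/2$. They give the skeleton and separators, and FCI's orientation rules give the PAG (compare [1, Corollary 2]). Theorems 1 and 2 show that hardness begins exactly at $1/2$.

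### C. Complexity Hypotheses

All algorithms are deterministic. ETH states that 3-SAT on $n$ variables has no $O(2^{\eta n})$ algorithm, for some $\eta>0$. SETH states that for every $\eta>0$, some $k$-SAT has no $O(2^{(1-\eta)n})$ algorithm [9].

We use the sparsification lemma [10] in the following form. For all $k$ and $\eta>0$ there is a constant $c$ such that a $k$-SAT instance reduces, in time $2^{\eta n}n^{O(1)}$, to a disjunction of at most $2^{\eta n}$ such instances. Each has at most $n$ variables, and each variable occurs in at most $c$ clauses. This follows from the version with $O(n)$ clauses by branching on the most frequent variables.

## IV. Lower Bounds for Exact Search

### A. Tests as Connectivity Constraints

**Definition 2.** A *connectivity system* of order $r$ consists of an undirected graph $F$ on $\mathbf V$ and two disjoint families $\mathcal R,\mathcal N$ of vertex sets, of sizes between $2$ and $r+2$. Each set in $\mathcal R$ induces a connected subgraph of $F$, and each set in $\mathcal N$ induces a path.

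A *solution* is a spanning subgraph of $F$ in which every set of $\mathcal R$, and no set of $\mathcal N$, induces a connected subgraph. The system is *rigid* if, for every ordered pair $(u,v)$ adjacent in $F$, some $w\ne v$ has $\{u,w\}\in\mathcal R$ and $vw\notin F$.

Let $\mathcal A$ consist of the sets of sizes $2$ to $r+2$ that are connected in $F$ and do not belong to $\mathcal N$. Thus $\mathcal R\subseteq\mathcal A$. For $t=(X,Y\mid\mathbf Z)$, put

$$
\mathcal I(t)=\{S:\{X,Y\}\subseteq S\subseteq\mathbf Z\cup\{X,Y\}\}.
$$

Call $t$ *strong* if $\mathcal I(t)$ meets $\mathcal R$, *null* if it misses $\mathcal A$, and *weak* otherwise. A MAG *agrees* with the system if it connects all strong relations and separates all null ones.

**Lemma 2.** (a) A rigid system has a solution if and only if some MAG agrees with it. (b) Any system can be made rigid, preserving solvability, by adding $O(\sqrt p)$ vertices.

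### B. The Base Two Cannot Be Uniformly Improved

Connectivity is monotone in the edges, so we first remove clauses of mixed sign. The method is the antichain encoding of Cygan et al. [11]. Call a formula *monotone* if every clause has at least two variables and is entirely positive or entirely negative.

**Lemma 3.** For all $k,c$ and $\eta>0$ there is a constant $\Delta$ with the following property. A $k$-CNF with $n$ variables, each in at most $c$ clauses, can be converted in polynomial time into an equisatisfiable monotone formula. The new formula has at most $(1+\eta)n+O(1)$ variables, each sharing a clause with at most $\Delta$ others.

The main step packs these variables into almost all pairs of a vertex set.

**Lemma 4 (Packing).** For all $\Delta\ge1$ and $\eta>0$ there is a finite set $\mathcal T$ of *types* with the following property. Given a graph $\Gamma$ with $n$ nodes and maximum degree at most $\Delta$, one can construct in polynomial time a set $C$, a map $\tau:C\to\mathcal T$, and distinct pairs $e_x\subseteq C$, one for each node $x$, such that:

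- (a) $|C|^2/2\le(1+\eta)n+O(\sqrt n)$;
- (b) if $xy\in\Gamma$, the four ends of $e_x$ and $e_y$ have distinct types;
- (c) if $xy\in\Gamma$, no pair $e_z$ joins an end of $e_x$ to an end of $e_y$.

**Theorem 1 (Optimal Base).** Assume SETH. For every $\varepsilon\in(0,1)$ there is an $r_0$ such that $\mathrm{Compat}_r$ has no $O((2-\varepsilon)^{\binom p2})$ algorithm for any fixed $r\ge r_0$, or for $r=p-2$. This holds even for distinguishing optimum $0$ from optimum at least $1/2$, on tables with entries in $\{0,\frac12,1\}$.

In particular, the bound applies to approximating the optimum within any positive factor.

### C. One Conditioning Variable Is Already Hard

**Theorem 2 (Hardness at Order One).** Assume ETH. There is a $\beta>0$ such that, for every $r\ge1$, no $O(2^{\beta p^2})$ algorithm distinguishes the following cases, given a table with entries in $\{0,\frac12,1\}$ and an order of the vertices:

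- some DAG consistent with the order has $U\ge1/2$;
- every MAG has $U=0$.

**Remark.** Discarding the entries equal to $1/2$ leaves a list of required separations and connections. Hence both theorems apply to deciding whether such a list is satisfiable by an ADMG. They also apply to minimizing a nonnegatively weighted sum of violated tests, the form of objective used in [5], [6].

### D. From Tables to Datasets

Test statistics computed from one dataset constrain each other, so one might hope that hard tables never arise from data. The next theorem rules this out.

Let $q(t)=g_N(\pi_t)$, where $N$ is the sample size and $\pi_t$ is the p-value of the likelihood-ratio $G$-test. For binary variables this test has $2^{|\mathbf Z|}$ degrees of freedom.

**Definition 3.** The calibration $g_N:[0,1]\to[0,1]$ is *regular* if:

- (a) every $g_N$ is strictly increasing;
- (b) for some $\pi_0<1$, $g_N(\pi_0)\ge1/2$ for all $N$;
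- (c) for all fixed $\pi<1$ and $c>0$, $g_N(e^{-N^c})+g_N(\pi)<1$ for large $N$.

For example, any fixed continuous, strictly increasing $g$ with $g(0)=0$ and $g(1)>1/2$ is regular.

**Theorem 3 (Hard Datasets).** Fix $r\ge2$ and a regular calibration. Consider finding an $r$-PAG that maximizes $U$, given $p^{O(r)}$ records on $p$ binary variables. Under ETH, this has no $O(2^{\beta p^2})$ algorithm for some absolute $\beta>0$. Under SETH, it has no $O((2-\varepsilon)^{\binom p2})$ algorithm when $r\ge r_0(\varepsilon)$.

## V. An Exact Search Faster than Enumeration

The dependence of $r_0$ on $\varepsilon$ in Theorem 1 is necessary. The reason is that $r$-MAGs with many directed edges are rare, while those with few directed edges can be searched by branching.

Given a linear order of $\mathbf V$, consider graphs in which each pair $u<v$ has one of three *states*: $0$ (non-adjacent), $u\to v$, or $u\leftrightarrow v$. A *profile* records the order, a partition of $\mathbf V$, and the number of pairs $u<v$ in each state for every ordered pair of parts. Its *size* is the number of graphs with that profile, which is a product of multinomial coefficients.

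**Lemma 5.** For every $\delta\in(0,1/2)$ there is a $K$ such that the following holds for each fixed $r$ and all large $p$. Every $r$-MAG with at least $\delta p^2$ directed edges has a profile with at most $K$ parts and size at most $2^{\binom p2-\delta^2p^2/200}$.

For a DAG $D$ and a set $B$ of pairs, let $D+B$ be the ADMG obtained by adding a bidirected edge on each pair of $B$. Given a threshold $\theta$, call $B$ *safe* if $D+B$ separates every relation with $1-q(t)<\theta$. Let $\alpha_r\in[1,2)$ solve $\sum_{i=1}^{r+1}\alpha_r^{-i}=1$.

**Lemma 6.** Given $D$ and $\theta$, one can list, in time $\alpha_r^{\binom p2}p^{O(r+1)}$, a family of safe sets such that every safe set is contained in one of them.

**Algorithm 1.**

1. List every graph whose profile satisfies the two bounds of Lemma 5.
2. For every DAG $D$ with fewer than $\delta p^2$ edges, and every $\theta$ of the form $q(t)$ or $1-q(t)$, list the graphs $D+B$ given by Lemma 6.
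3. Choose a listed graph with the largest $U$, apply Lemma 1, and return the PAG.

**Theorem 4 (Beating Enumeration).** For every fixed $r$ there are $\delta,\varepsilon_r>0$ such that, for all large $p$, Algorithm 1 solves $\mathrm{Compat}_r$ in time $O((2-\varepsilon_r)^{\binom p2})$.

## VI. Conclusion, Limitations, and Future Work

At each fixed order, the most compatible PAG can be found exponentially faster than by enumeration. Under SETH, no base below 2 works for all orders. Under ETH, no $2^{O(p)}$ algorithm exists even at order one.

These are worst-case results. The hard datasets are constructed rather than sampled from a faithful model, and Algorithm 1 has impractically large constants. We have not treated Gaussian tests, or the stand-alone score of [1, Corollary 1], in which each PAG selects its own hypotheses. The values of $c_r$ for $r\ge1$ remain open, as does whether base 2 is attainable at $r=p-2$.

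## Appendix A: Related Work

**Exact test-based search.** The closest algorithms minimize weighted disagreement with test results, by answer set programming [5] or integer programming [6]. Kook and Mogensen report experiments with up to 9 variables using all tests, and up to 14 at order one. Theorem 2 shows that, under ETH, restricting to order one leaves the worst-case exponent quadratic.

**Hardness in causal discovery.** NP-hardness is known for recognizing moral graphs [12], for large-sample DAG learning [13], and for complete orientation under background knowledge with latent variables [14]. Other work bounds the number of tests, with a perfect oracle [15] or an unreliable one [16]. Such query bounds cannot exceed the $2^{O(p)}$ available tests. We know of no published lower bound with a quadratic exponent for fitting a graph to test results, nor one that determines the base.

**Techniques.** An ETH bound with exponent quadratic in the number of vertices is known for list edge coloring [17]. Lemma 4 is related to the dense graphs with large induced matchings of [18], where adjacency is also governed by agreement of coordinates. Here the induced matchings must realize a prescribed formula. The datasets of Theorem 3 are suggested by the connected-set parametrization of bidirected models [19]. Lemma 5 uses counting by regularity [22], and Lemma 6 uses the branching rule of [23].

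## Appendix B: Proofs of Lemmas and Theorems

### Proof of Lemma 1

Start with an equivalent MAG $G$. Suppose that non-adjacent $X,Y$ have no separator of size at most $r$. Add an edge $e$ between them, directed from ancestor to descendant if they are so related, and bidirected otherwise. The graph remains ancestral and loses no connection. We show that it gains none given any $\mathbf Z$ with $|\mathbf Z|\le r$. Repeating this step then proves the lemma.

Consider an occurrence of $e$ on a connecting walk given $\mathbf Z$. Let $H$ be the set of ends of $e$ with an arrowhead, and obtain $\mathbf Z'$ by deleting the descendants of $H$ from $\mathbf Z$. A tail end of $e$ is not in $\mathbf Z$, so $X,Y\notin\mathbf Z'$.

Let $\omega$ be a shortest connecting walk between $X$ and $Y$ given $\mathbf Z'$ in $G$. It contains $X,Y$ only at its ends. Each interior vertex is an ancestor of $X$, $Y$ or $\mathbf Z'$. It is therefore not a descendant of $H$, by acyclicity and the choices of $e$ and $\mathbf Z'$. So $\omega$ is connecting given $\mathbf Z$ and has an arrowhead at each end in $H$.

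If $\omega$ has the same end marks as $e$, substitute it for $e$. Otherwise, say, $e$ is $X\to Y$ and $\omega$ has an arrowhead at $X$. If $X$ has no descendant in $\mathbf Z$, substitute a directed path of $G$ from $X$ to $Y$. If it has one, follow a shortest directed path from $X$ to $\mathbf Z$, return along it, and then follow $\omega$. In each case the walk remains connecting. ∎

### Proof of Lemma 2

(a) Let $G$ be a solution, read as a bidirected MAG. It clearly connects every strong relation. If it connects $t=(X,Y\mid\mathbf Z)$, the component of $X$ in $G[\mathbf Z\cup\{X,Y\}]$ belongs to $\mathcal I(t)\cap\mathcal A$, so $t$ is not null. Hence $G$ agrees.

Conversely, let a MAG $G$ agree. For $uv\notin F$, the relation $(u,v\mid\emptyset)$ is null, so the skeleton of $G$ lies in $F$. Suppose $u\to v$, and take $w$ from the definition of rigidity. The relation $(w,u\mid\emptyset)$ is strong, so a collider-free walk joins $w$ to $u$. Appending $u\to v$ connects the null relation $(w,v\mid\emptyset)$, a contradiction. Thus $G$ is bidirected.

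For $W\in\mathcal R$ and distinct $X,Y\in W$, the relation $(X,Y\mid W\setminus\{X,Y\})$ is strong, so $G[W]$ is connected. For $W\in\mathcal N$, let $X,Y$ be the ends of the path $F[W]$. The only subset of $W$ that contains both and is connected in $F$ is $W$ itself. So $(X,Y\mid W\setminus\{X,Y\})$ is null, and $G[W]$ is disconnected.

(b) Place the vertices in distinct cells of an $s\times s$ grid, where $s=\max(4,\lceil\sqrt p\rceil)$. Add a vertex for each row and each column, adjacent to the vertices in it. Join the row vertices in one cycle and the column vertices in another. Put all new edges in both $F$ and $\mathcal R$. Solvability is unchanged.

For adjacent $(u,v)$, choose $w$ as follows:

- If both are old, they differ in row or column. Use the corresponding new neighbor of $u$.
- If only $u$ is old, use its other new neighbor.
- If $u$ is new, use a cycle neighbor of $u$ other than $v$. ∎

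### Proof of Lemma 3

We may assume that no clause is empty. Choose $b$ and $m\ge2$ with $\binom{2m}{m}\ge2^b$ and $2m\le(1+\eta)b$. Split the variables into blocks of size $b$, padding the last. Represent each block by $2m$ new variables, encoding its assignments injectively as $m$-subsets of true variables.

On every $(m+1)$-subset of a new block, impose both the positive and the negative clause. These force exactly $m$ true variables. Given this, for an $m$-subset $S$, the positive clause on the complement of $S$ says that the block differs from $S$. Use such clauses to exclude the subsets that encode nothing.

An original clause meets at most $k$ blocks. For each assignment of those blocks that falsifies it, add the positive clause saying that at least one block differs from the corresponding code. The result is monotone and equisatisfiable. Each block shares clauses with at most $bck$ other blocks, which bounds $\Delta$. ∎

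### Proof of Lemma 4

Greedily partition the edges of $\Gamma$ into matchings $M_1,\dots,M_{2\Delta}$. Choose $d\ge2$ with $(d/(d-1))^{4\Delta}\le1+\eta$, and put

$$
Q=\{(a,b;a',b')\in[d]^4:a\ne a',\ b\ne b'\}.
$$

The map $\phi(a,b;a',b')=(a,b';a',b)$ is an involution of $Q$.

*Labels.* We give each node labels $\ell_1(x),\dots,\ell_{2\Delta}(x)\in Q$ so that $\ell_j(y)=\phi(\ell_j(x))$ whenever $xy\in M_j$. At stage $j$, classify the nodes by their earlier labels. Orient the edges of $M_j$ arbitrarily and group them by the ordered pair of classes of their ends. Group the unmatched nodes by class.

Within each group, run cyclically through $Q$. Give the current value to the unmatched node or to the first end of the edge, and give its image under $\phi$ to the second end.

Each class is a union of $O(1)$ sequences, and in each sequence the values are equally frequent to within one. So each class splits evenly up to $O(1)$. At the end, each label vector is used at most $n/\Lambda+O(1)$ times, where $\Lambda=|Q|^{2\Delta}=(d(d-1))^{4\Delta}$.

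*Pairs.* Let $\mathcal T=[d]^{4\Delta}$. Concatenating the first halves of the labels of $x$ gives one type, and concatenating the second halves gives another. These two types differ in every coordinate. Each unordered pair of types arises from at most $2n/\Lambda+O(1)$ nodes.

Let $C$ have $s=\sqrt{2n/\Lambda}+O(1)$ elements of each type, with $s^2$ at least this number. We can then give every node $x$ its own pair $e_x$ with the prescribed types. Since $|C|=sd^{4\Delta}$, (a) follows.

Let $xy\in M_j$. In the $j$th pair of coordinates, the ends of $e_x$ read $(a,b)$ and $(a',b')$, while those of $e_y$ read $(a,b')$ and $(a',b)$. These four values are distinct, which proves (b). Each of the first two agrees with each of the last two in one coordinate, whereas the ends of any $e_z$ agree in none. This proves (c). ∎

### Proof of Theorem 1

Write $2-\varepsilon=2^{1-\kappa}$. Choose $\eta>0$ such that

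$$
\eta+(1-\kappa)(1+\eta)^2<1-\eta. \tag{1}
$$

By SETH, some $k$-SAT has no $O(2^{(1-\eta)n})$ algorithm. Sparsify an instance and apply Lemma 3 to each resulting formula. Then apply Lemma 4 to the graph that joins variables sharing a clause.

*The system.* For every $J\subseteq\mathcal T$, add a vertex $h_J$ to $C$. There are $O(1)$ of these. The edges of $F$ are the pairs $e_x$ and the pairs $h_Jv$ with $v\in C$ and $\tau(v)\in J$. Put the latter pairs in $\mathcal R$. Subgraphs containing these required edges correspond to truth assignments, with $x$ true when $e_x$ is present.

Consider a clause on $x_1,\dots,x_l$, and write $e_{x_i}=u_iv_i$. By Lemma 4, the $2l$ ends have distinct types and span only the edges $e_{x_i}$.

- *Positive clause.* Let $W$ consist of these ends, $h_{\{\tau(u_1),\dots,\tau(u_l)\}}$ and $h_{\{\tau(v_1),\dots,\tau(v_l)\}}$. Then $F[W]$ consists of two required stars joined by the edges $e_{x_i}$. So $W$ is connected exactly when some $x_i$ is true. Put $W$ in $\mathcal R$.
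- *Negative clause.* Let $W$ consist of these ends and the vertices $h_{\{\tau(v_i),\tau(u_{i+1})\}}$ for $i<l$. Then $F[W]$ is a path through all the $e_{x_i}$. So $W$ is disconnected exactly when some $x_i$ is false. Put $W$ in $\mathcal N$.

The two families are disjoint, because members of $\mathcal R$ are pairs or contain a cycle, while members of $\mathcal N$ are paths on at least five vertices. All sets have size at most $3(\Delta+1)$, so put $r_0=3\Delta+1$. The system is solvable exactly when the formula is satisfiable. After applying Lemma 2(b),

$$
\binom p2\le(1+\eta)^2n+o(n).
$$

*The table.* For $r\ge r_0$, set $q=0$ on strong relations, $q=1$ on null ones and $q=1/2$ on weak ones. This takes time $2^{O(p)}=2^{o(n)}$, even for $r=p-2$. Agreeing MAGs have $U\ge1/2$, and all others have $U=0$.

By Lemma 2(a), distinguishing the two cases decides the formula. An $O(2^{(1-\kappa)\binom p2})$ algorithm, run on at most $2^{\eta n}$ tables, would therefore contradict the choice of $k$, by (1). ∎

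### Proof of Theorem 2

By sparsification, ETH excludes time $O(2^{\eta n})$, for some $\eta>0$, on 3-CNFs with a bounded number of occurrences per variable. It suffices to reduce these to tables with $p=O(\sqrt n)$.

*Layout.* Delete tautological clauses, and repeat literals so that each clause has exactly three occurrences. Color the clauses with $O(1)$ colors so that clauses sharing a variable differ. Give each color its own $O(\sqrt n)$ rows and $O(\sqrt n)$ columns, and place its clauses in distinct cells.

Create a vertex $T_i$ for each row and *outputs* $O_j^1,O_j^2,O_j^3$ for each column. Identify the $h$th occurrence in the clause at $(i,j)$ with the pair $(T_i,O_j^h)$. A *conflict* is a pair of complementary occurrences. The formula is satisfiable exactly when one occurrence per clause can be selected without conflict.

Add vertices $T_i',T_i''$ for each row, $A_j,B_j$ for each column, and one vertex $R$. Each conflict involves two distinct outputs, and each output is involved in $O(\sqrt n)$ conflicts. By greedy coloring, assign to each conflict one of $O(\sqrt n)$ new *switch* vertices, so that conflicts sharing an output get different switches.

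*Requirements.*

1. For all $i,j$: $T_i'\not\perp T_i$, $\ T_i''\not\perp T_i$, $\ T_i'\perp T_i''$, and $T_i'\perp A_j\mid T_i$.
2. For all $j$: $A_j\perp B_j\mid O_j^3$.
3. For a clause at $(i,j)$: $T_i\not\perp O_j^1\mid A_j$ and $T_i\not\perp O_j^2\mid B_j$.
4. For a conflict between $(T,O)$ and $(\tilde T,\tilde O)$ with switch $S$: $\ S\not\perp O\mid\tilde O$, $\ S\perp T$, $\ S\perp T\mid O$, $\ S\perp\tilde T$, and $S\perp\tilde T\mid\tilde O$.

No relation is required both ways. Set $q=1$ on required separations, $q=0$ on required connections, and $q=1/2$ elsewhere. A graph has $U\ge1/2$ if it meets all requirements, and $U=0$ otherwise.

*From a MAG to a selection.* Suppose that a MAG meets the requirements. Write $X\sim Y$ if a collider-free walk joins $X$ and $Y$. A shortest such walk contains $X,Y$ only at its ends. For distinct vertices $X,Y,Z$ we use two facts.

- (F1) If $X\not\perp Y\mid Z$, then $X\sim Y$ or $X\sim Z$. To see this, stop a connecting walk at its first visit to $Z$, if there is one.
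- (F2) If $X\sim Z$ and $Y\sim Z$, then $X\sim Y$ or $X\not\perp Y\mid Z$. To see this, join two shortest walks at $Z$.

Fix a clause and drop the indices $i,j$. A shortest collider-free walk from $T'$ to $T$ has an arrowhead at $T$, since otherwise $T'\sim T''$.

Suppose that $T\sim A$ and $T\sim B$. Because $T'\perp A\mid T$, a shortest collider-free walk from $T$ to $A$ has a tail at $T$. Joining it to a collider-free walk from $T$ to $B$ gives a collider-free walk between $A$ and $B$ through $T$. By requirement 2, this walk contains $O^3$. Hence $T\sim O^3$.

If instead $T\not\sim A$ or $T\not\sim B$, requirement 3 and (F1) give $T\sim O^1$ or $T\sim O^2$. In every case we can select an occurrence $(T,O)$ with $T\sim O$.

If two selected occurrences conflicted, requirement 4 and (F2) would give $S\not\sim O$ and $S\not\sim\tilde O$. By (F1), this contradicts $S\not\perp O\mid\tilde O$.

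*From a selection to a DAG.* Given a conflict-free selection, take the following edges:

- $T_i'\to T_i\leftarrow T_i''$, $\ A_j\leftarrow O_j^3\to B_j$, and $R\to O_j^h$, for all $i,j,h$;
- for each selected $(T_i,O_j^h)$, the edge $T_i\to O_j^h$, together with $T_i\to B_j$ if $h=1$, or $T_i\to A_j$ if $h=2$;
- for each conflict, one edge from its switch to the output of an unselected occurrence in it.

This DAG respects an order that does not depend on the selection. The primed vertices come first, then the $T_i$, the switches and $R$, then the outputs, and finally the $A_j,B_j$.

Requirement 1 holds because $T_i'$ and $T_i''$ are the only parents of $T_i$ and have no other neighbors.

For requirement 2, the ancestors of $\{A_j,B_j,O_j^3\}$ induce a tree, since every outside parent of this set has exactly one child in it. Any walk in this tree from $A_j$ to $B_j$ uses $A_j\leftarrow O_j^3$, and so is blocked by $O_j^3$.

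For requirement 3, if $h=1$ then $T\to O^1$. Otherwise a directed path leads from $T$ to $A$, and continuing along $A\leftarrow O^3\leftarrow R\to O^1$ gives a connecting walk given $A$. The argument for $O^2$ and $B$ is symmetric.

For requirement 4, either $S\to O$ or $S\to\tilde O\leftarrow R\to O$ gives the connection. The vertices $S$ and $T$ have no common ancestor, so $S\perp T$. Among the ancestors of $\{S,T,O\}$, they lie in different components unless both are parents of $O$. An edge $S\to O$ can come only from this conflict. In that case $(T,O)$ is unselected and $T\to O$ is absent. Thus $S\perp T\mid O$. The same argument applies to $\tilde T$ and $\tilde O$. ∎

### Proof of Theorem 3

*Step 1: hard systems of order two.* Use the layout from the preceding proof, with only the vertices $T_i$ and $O_j^h$. Put all pairs $T_iT_{i'}$, and the three pairs of outputs in each column, in both $F$ and $\mathcal R$. For a clause at $(i,j)$, add its three occurrences as edges of $F$, and put $\{T_i,O_j^1,O_j^2,O_j^3\}$ in $\mathcal R$.

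For a conflict, put $\{O,T,\tilde T,\tilde O\}$ in $\mathcal N$. This set induces a path because the two clauses have different colors. A solution is exactly a conflict-free choice of at least one occurrence per clause. After Lemma 2(b), we still have $p=O(\sqrt n)$.

It now suffices to turn any rigid system of order $r$, with $p$ large, into a dataset on which agreeing MAGs score strictly higher than all others. We can then decide the system by checking whether an optimal PAG agrees. Applying this to the systems above and to those of Theorem 1 gives both claims.

*Step 2: the dataset.* Put $w=r+2$, and write $\chi_S(x)=\prod_{v\in S}x_v$ for $x\in\{\pm1\}^{\mathbf V}$. By [20], one can construct in polynomial time a multiset $\Omega$ of $M=p^{O(r)}$ vectors on which any $2w$ coordinates are uniformly distributed.

For $S\in\mathcal A$, let $\Omega_S$ contain two copies of each member of $\Omega$ with $\chi_S=1$. It also has size $M$. For $1\le|S'|\le w$, the mean of $\chi_{S'}$ on $\Omega_S$ equals the mean of $\chi_{S'}(1+\chi_S)$ on $\Omega$. This is $1$ if $S'=S$, and $0$ otherwise.

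Let $\lambda$ be the reciprocal of a constant positive integer, chosen below. Put $L=p^{w+1}$ and $K=ML^2/\lambda$. The dataset consists of $K$ blocks of $M$ records:

- $pL$ copies of $\Omega_S$ for each $S\in\mathcal R$;
- $L$ copies of $\Omega_S$ for each $S\in\mathcal A\setminus\mathcal R$;
- copies of $\Omega$ for the remaining blocks.

This is possible because $pL|\mathcal A|\le L^2\le K$. The sample size is $N=KM=p^{O(r)}$.

For $1\le|S|\le w$, let $\mu_S$ be the empirical mean of $\chi_S$. Then $N\mu_S^2$ equals $\lambda p^2$ on $\mathcal R$, $\lambda$ on $\mathcal A\setminus\mathcal R$, and $0$ elsewhere. Also $\mu:=\max_S\mu_S\le p^{-w}$, so $N\mu^3\le p^{2-w}=o(1)$.

*Step 3: the statistics.* For $|W|\le w$, the empirical distribution of $W$ has density $1+\sum_{\emptyset\ne S\subseteq W}\mu_S\chi_S$ relative to the uniform one. By Taylor expansion and orthogonality, its Kullback–Leibler divergence from the uniform distribution is

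$$
D(W)=\tfrac12\sum_{\emptyset\ne S\subseteq W}\mu_S^2+O_r(\mu^3).
$$

The $G$-statistic of $t=(X,Y\mid\mathbf Z)$ is $2N$ times the empirical conditional mutual information. It therefore equals

$$
2N\big[D(XY\mathbf Z)-D(X\mathbf Z)-D(Y\mathbf Z)+D(\mathbf Z)\big]=N\sum_{S\in\mathcal I(t)}\mu_S^2+o(1).
$$

For large $p$, this is $o(1)$ if $t$ is null, lies in $[\lambda/2,\,2^{r+1}\lambda]$ if $t$ is weak, and is at least $\lambda p^2/2$ if $t$ is strong.

*Step 4: the posteriors.* The degrees of freedom are at most $2^r$. Choose $\lambda$ so small that all weak p-values lie in $[\pi_0,\pi_1]$, for a constant $\pi_1\in[\pi_0,1)$. For large $p$, null p-values exceed $\pi_1$. Strong ones are at most $e^{-p}\le e^{-N^c}$, for a constant $c>0$.

Put $\theta=1-g_N(\pi_1)\le1/2$. Regularity gives $q>1-\theta$ on null relations, $1/2\le q\le1-\theta$ on weak ones, and $q<\theta$ on strong ones. Hence $U(G)\ge\theta$ exactly when $G$ agrees. ∎

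### Proof of Lemma 5

Logarithms are binary, and the constants in $O(\cdot)$ are absolute. Let $\eta$ be the reciprocal of an integer, sufficiently small in terms of $\delta$, and put $\zeta=\sqrt\eta$. Fix a topological order of the $r$-MAG $G$.

*Step 1: bad patterns.* Call an assignment of states to the pairs of a triple *bad* if, for some naming $a,b,c$ of its vertices, either

- (i) $c\to b$, and $a$ is adjacent to $c$ but not to $b$; or
- (ii) $c\to a\to b$ and $c\leftrightarrow b$.

Pattern (ii) does not occur in an ancestral graph. In pattern (i), $c$ lies in every separator of $a$ and $b$. Thus $G$ has at most $rp^2$ bad triples.

*Step 2: the profile.* Split the order into $1/\eta$ nearly equal intervals. Call a pair *crossing* if its ends lie in different intervals. At most $\eta p^2$ pairs are not crossing. For each state $s$, let $A_s(u,v)$ indicate that $u<v$ and that the pair has state $s$.

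We use the weak regularity lemma [21]. Given three $0/1$ matrices, a partition into $k$ parts and $\xi>0$, there is a refinement into at most $k\,4^{\lceil3/\xi^2\rceil}$ parts whose block averages $\bar A_s$ satisfy

$$
\Big|\sum_{u\in S,\,v\in T}(A_s-\bar A_s)(u,v)\Big|\le\xi p^2\quad\text{for all }s\text{ and all }S,T\subseteq\mathbf V. \tag{2}
$$

Apply it to the intervals with $\xi=\eta^7$. This defines $K$ and the profile.

For a crossing pair $u<v$, let $L(uv)=\{s:\bar A_s(u,v)\ge\eta\}$, which is nonempty. For other pairs, put $L(uv)=\{0\}$. In a crossing block, the states outside $L$ have total frequency below $2\eta$, so the state frequencies have entropy at most $\log|L|+O(\zeta)$. The entropy bound on multinomial coefficients gives

$$
\log(\text{size})\le\sum_{u<v}\log|L(uv)|+O(\zeta)p^2. \tag{3}
$$

*Step 3: few risky triples.* Call a triple *risky* if it contains a non-crossing pair, or if some choice from its three lists is bad.

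For three distinct intervals and one pattern, the number of occurrences is a sum of products of three entries of the matrices $A_s$. Replace the factors by their block averages one at a time. With the third vertex fixed, the other two factors are $[0,1]$-valued functions of one vertex each. So (2) bounds each change by $\xi p^3$.

There are at most $\eta^{-3}$ triples of intervals and 27 patterns. Each risky triple with three crossing pairs contributes at least $\eta^3$ to the averaged count of bad patterns. For large $p$, the number of risky triples is therefore at most

$$
\eta p^3+\eta^{-3}\big(rp^2+81\eta^{-3}\xi p^3\big)=O(\eta)p^3.
$$

Call a pair *clean* if it lies in at most $\zeta p$ risky triples. All but $O(\zeta)p^2$ pairs are clean.

*Step 4: a matching.* Call a pair *full* if $|L|=3$. Greedily choose a maximal matching of clean full pairs. Extend it to a maximal matching of clean pairs whose lists contain $\to$. Write its pairs as $c_i<b_i$, for $i=1,\dots,m$, in the order chosen.

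At most $O(\eta)p^2$ directed edges of $G$ lie on pairs whose lists omit $\to$. Every other directed edge is unclean or touches the matching. Hence $\delta p^2\le2mp+O(\zeta)p^2$, and so $m\ge\delta p/3$.

For a vertex $a$ outside the first $i$ matched pairs, put $\Pi(i,a)=|L(ac_i)|\,|L(ab_i)|$. Call $(i,a)$ *exceptional* if $\{a,b_i,c_i\}$ is risky or $ac_i$ is unclean. There are $O(\zeta)p^2$ exceptional cases.

**Claim.** If $(i,a)$ is not exceptional, then $\Pi(i,a)\le4$. Moreover, $\Pi(i,a)\le3$ unless $L(ab_i)=\{\to,\leftrightarrow\}$.

Write $b=b_i$ and $c=c_i$. If $L(ac)=\{0\}$, then $\Pi\le3$. Otherwise pattern (i) forces $0\notin L(ab)$. It remains to exclude the case where $L(ab)=\{\to,\leftrightarrow\}$ and $ac$ is full.

In that case, the clean full pair $ac$ was still available when $cb$ was chosen, so $cb$ is full too. If $a<c$, choose $a\to c$, any edge on $ab$, and no edge on $cb$. This is pattern (i). If $c<a$, write $\{a,b\}=\{x,y\}$ with $x<y$, and choose $c\to x\to y$ and $c\leftrightarrow y$. This is pattern (ii). Either way the triple is risky, which proves the claim.

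*Step 5: the saving.* If all three lists in a triple equal $\{\to,\leftrightarrow\}$, the triple is risky by pattern (ii). So the number of pairs $i<j$ with $L(b_ib_j)\ne\{\to,\leftrightarrow\}$ is at least

$$
\frac{\binom m3-O(\eta)p^3}{m-2}\ge\frac{m^2}{7}\ge\frac{\delta^2p^2}{63}.
$$

For each of them, $(i,b_j)$ is exceptional or $\Pi(i,b_j)\le3$.

The matched pairs contribute $O(p)$ to the sum in (3). Every other pair touching the matching occurs in exactly one product $\Pi(i,a)$. A pair disjoint from the matching has $|L|\le2$ unless it is unclean. Therefore

$$
\log(\text{size})\le\binom p2-(2-\log3)\frac{\delta^2p^2}{63}+O(\zeta)p^2.
$$

Since $(2-\log3)/63>1/200$, the lemma follows for small $\eta$. ∎

### Proof of Lemma 6

Subsets of safe sets are safe. Moreover, every unsafe set has an unsafe subset of size at most $r+1$. Indeed, a shortest connecting walk given $\mathbf Z$ visits each vertex of $\mathbf Z$ at most once, so it has at most $r$ colliders. Between any two bidirected edges on a walk there is a collider. So this walk uses at most $r+1$ bidirected edges.

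We branch, starting with all pairs undecided. If the set of all non-rejected pairs is safe, output it. Otherwise find an unsafe subset of it of size at most $r+1$, and let $e_1,\dots,e_j$ be its undecided members. If $j=0$, abandon the branch. Otherwise, for each $i\le j$, recurse after accepting $e_1,\dots,e_{i-1}$ and rejecting $e_i$.

Let $B$ be a safe set that contains the accepted pairs and avoids the rejected ones. It must omit some $e_i$, so it is consistent with one of the branches. Hence every safe set is contained in an output.

With $u$ undecided pairs, the number of leaves is at most $\alpha_r^u$, by induction from $\sum_{i=1}^{j}\alpha_r^{u-i}\le\alpha_r^u$. Each node takes time $p^{O(r+1)}$. ∎

### Proof of Theorem 4

Let $G$ be an optimal $r$-MAG, and put $\theta=U(G)$. If $G$ has at least $\delta p^2$ directed edges, Step 1 of the algorithm lists it, by Lemma 5.

Otherwise write $G=D+B$. The set $B$ is safe for $\theta$, so Step 2 lists a graph $D+B'$ with $B'\supseteq B$ safe. A relation separated in $D+B'$ is separated in $G$, and so has $q\ge\theta$. A relation connected in $D+B'$ has $1-q\ge\theta$, by safety. Thus $U(D+B')\ge\theta$.

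Every listed graph is an ADMG, so by Lemma 1 the returned $r$-PAG is optimal.

There are at most $p!\,K^p\,p^{O(K^2)}=2^{O(p\log p)}$ profiles with at most $K$ parts. There are at most $2^{h(\delta)p^2}$ DAGs with fewer than $\delta p^2$ edges, where $h$ is the binary entropy function. For fixed $r$, the running time is therefore at most

$$
\Big(2^{\binom p2-\delta^2p^2/200}+2^{h(\delta)p^2}\alpha_r^{\binom p2}\Big)\,2^{O(p\log p)}.
$$

Choose $\delta$ so that $4^{h(\delta)}\alpha_r<2$. The bound is then $O((2-\varepsilon_r)^{\binom p2})$ for some $\varepsilon_r>0$. ∎
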